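# The Sample Complexity of Proper Binary Classification, Class by Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples a randomized learner needs when it must output a member of a given class of binary classifiers. The result covers every class of finite VC-dimension at least 2 on a countable domain. It holds in the PAC model, and in Haussler's decision theoretic model with accuracy measured by relative error. When the accuracy and confidence parameters are below fixed constants, our upper and lower bounds agree up to universal constant factors in the sample size and in the accuracy parameter. The answer involves two quantities. One measures how rarely two classifiers need share their mistakes, on data that no classifier fits. The other is the Gaussian width of a well-separated set of nearly optimal classifiers.

**Keywords:** Sample complexity, proper learning, PAC learning, agnostic learning, relative error, empirical process theory.

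## 1 Introduction

In Haussler's model [13], a learner sees independent examples from an unknown distribution. It must choose, from a class $\mathcal H$, a hypothesis whose error is close to the least error attained in $\mathcal H$. Closeness is measured by

$$d_\nu(r,s)=\frac{|r-s|}{r+s+\nu},$$

which must be at most $\alpha$ with probability $1-\delta$. A learner whose output belongs to $\mathcal H$ is called *proper*. We study classification, where the error of a hypothesis is its probability of a mistake. When some hypothesis has error zero, the problem is proper learning in Valiant's PAC model [23].

One way to learn is to estimate all the errors at once. Li, Long and Srinivasan [18] proved that, for a class of VC-dimension $d$,

$$O\left(\frac1{\alpha^2\nu}\left(d\log\frac1\nu+\log\frac1\delta\right)\right)\tag{1}$$

examples suffice for this. They also exhibited a class for which sample averages need this many. Learning can be easier than estimation, however. For learners allowed to leave $\mathcal H$, the factor $\log(1/\nu)$ can always be removed. This was shown by Hanneke [11] in the PAC model and by Mathiasen, Qian and Zhivotovskiy [19] in general. For proper learners, the factor is needed for some classes [7, 12] and can be removed for others [7, 9].

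The closest earlier work on which classes need it is that of Bousquet, Hanneke, Moran and Zhivotovskiy [7]. They use the dual Helly number $K$, the least integer such that every unrealizable set of examples has an unrealizable subset of size at most $K$. For finite classes, fixed $\delta$ and error $\epsilon$ below about $1/K$, they place the proper PAC sample complexity between orders $(d+\log K)/\epsilon$ and $dK^2\log K/\epsilon$. Local entropy bounds for empirical risk minimization [16, 24] depend on the class more finely, but they are not lower bounds for arbitrary proper learners.

In this paper we show that the sample complexity of randomized proper learning is of order

$$\frac{\operatorname{spr}(\alpha\nu)}{\alpha\nu}+\frac1{\alpha^2\nu}\left(\operatorname{tie}(\nu,\alpha)+\log\frac1\delta\right),\tag{2}$$

where the *spread* $\operatorname{spr}$ and the *tie complexity* $\operatorname{tie}$ are defined in Section 2. In the PAC model it is of order

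$$\frac1\epsilon\left(\operatorname{spr}(\epsilon)+\log\frac1\delta\right).\tag{3}$$

Both statements hold for every class with $2\le d<\infty$ on a countable domain, with the parameters below fixed constants. The upper and lower bounds evaluate (2) and (3) at different universal multiples of $\alpha$ and $\epsilon$. We do not treat running time or real-valued losses.

A variant of the lower bound class of [18] shows that $d$ and $K$ cannot give such a formula. Take $d$ groups of $n\ge3$ points. Require exactly one positive point in each of the first $k\ge1$ groups, and at most one in each of the rest. For every $k$, the VC-dimension is $d$ and the dual Helly number is $n$.

For $\epsilon\le1/(32n)$ and $\delta=1/5$, the sample complexity of this class is $\Theta((d+k\log n)/\epsilon)$. The lower bound follows from (3), as explained after Lemma 3. For the upper bound, learn the two parts separately: the first has $n^k$ hypotheses, and the second is intersection-closed [9].

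This example also shows why the accuracy parameter is rescaled. For $k=d=2$, order $n\log n$ examples are needed at $\epsilon=1/(32n)$. At $\epsilon=20/n$, only $O(n)$ are needed, since the learner can guess at random in each group where it has seen no positive example.

Our PAC learner trains on random subsamples, as in bagging [17]. It uses the resulting hypotheses to confine the unknown distribution to a convex set, and then solves a zero-sum game against that set. The analysis needs an overlap bound of the kind developed for majority votes in [1, 21]. We include a proof of that bound but do not claim it as new. The agnostic learner alternately enlarges and prunes a list of hypotheses. Building such a list with a realizable learner is an idea of [15], and localizing to nearly optimal hypotheses goes back at least to [16].

Our first lower bound removes the target's mistakes from the support of the distribution, as in [7, 8]. It is analyzed by the planted second moment method that Mossel, Niles-Weed, Sun and Zadik [20] applied to the spread lemma of [3].

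## 2 Preliminaries

Let $X$ be countable, let $Z=X\times\{0,1\}$, and fix a class $\mathcal H$ of functions from $X$ to $\{0,1\}$ with VC-dimension $2\le d<\infty$. **We identify each hypothesis with the set of examples in $Z$ that it misclassifies.** These sets form a family of VC-dimension $d$. Thus $h\cap h'$ is the set of shared mistakes, and $h\triangle h'$ is the set of examples on which $h$ and $h'$ disagree.

A *measure* means a nonnegative measure on $Z$ of total mass at most 1. A draw from a measure $Q$ is blank with probability $1-Q(Z)$. Put $\operatorname{best}(Q)=\inf_{h\in\mathcal H}Q(h)$, and call $Q(h)-\operatorname{best}(Q)$ the *excess* of $h$.

Let $\operatorname{learn}(\nu,\alpha,\delta)$ be the least number of examples with which some randomized algorithm, for every distribution $P$ on $Z$, outputs $h\in\mathcal H$ satisfying $d_\nu(P(h),\operatorname{best}(P))\le\alpha$ with probability at least $1-\delta$. Define $\operatorname{pac}(\epsilon,\delta)$ in the same way, but consider only distributions under which some hypothesis has error zero, and require $P(h)\le\epsilon$.

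The **spread** $\operatorname{spr}(\epsilon)$ is the supremum of the numbers $t\ge0$ for which there are a measure $Q$ and a finitely supported distribution $\pi$ on $\mathcal H$ with

$$\operatorname{best}(Q)\ge\epsilon\qquad\text{and}\qquad \mathbf E_{h,h'\sim\pi}\exp\left(\frac t\epsilon\,Q(h\cap h')\right)\le e^{3t/4}.\tag{4}$$

Here $h$ and $h'$ are independent, and an empty supremum is 0. In words, every hypothesis errs with mass at least $\epsilon$, yet two draws from $\pi$ are exponentially unlikely to share nearly that much.

For finite $T\subseteq\mathcal H$, its Gaussian width under $Q$ is

$$w_Q(T)=\mathbf E\max_{h\in T}\sum_{z\in h}\sqrt{Q(z)}\,\gamma_z,$$

where the $\gamma_z$ are independent standard normal variables. The increments of this process have variance $Q(h\triangle h')$.

Fix a large universal constant $\kappa\ge48$; the proof of Theorem 12 specifies how large. Call a finite set $T$ an *$\eta$-tie for $Q$* if all its members have excess at most $\eta$, and distinct members satisfy $Q(h\triangle h')\ge\kappa\eta$. The **tie complexity** is

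$$\operatorname{tie}(\nu,\alpha)=\frac1\nu\sup\left\{w_Q(T)^2:\ \operatorname{best}(Q)\le\nu,\ T\text{ is an }\alpha\nu\text{-tie for }Q\right\}.$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line. In the lemmas of this section, and in the displayed estimates of Section 4, they do not depend on $\kappa$.

We use three standard facts.

- **Sudakov's inequality [22].** If distinct members of $T$ satisfy $Q(h\triangle h')\ge r$, then $w_Q(T)^2\ge cr\ln|T|$.
- **The Sudakov–Fernique inequality [2, Theorem 2.2.3].** Of two Gaussian vectors with equal means, the one whose increments all have larger variance has the larger expected maximum.
- **A variance bound [6, Chapter 11].** If $\hat Q$ is the empirical measure of $n$ draws from $Q$ and $M=\max_{h\in T}(Q(h)-\hat Q(h))$, then $\operatorname{Var}M\le(2\mathbf EM+\max_{h\in T}Q(h))/n$.

The next lemma is a local form of (1).

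**Lemma 1** ([18]). *Let $\hat P$ be the empirical measure of $n$ draws from $P$. Fix $R\subseteq Z$ and $t\ge1$. With probability at least $1-e^{-t}$, for every $h\in\mathcal H$ and every $F\in\{R\cap h,\,R\setminus h\}$, each of $P(F)$ and $\hat P(F)$ is at most twice the other plus*

$$\frac Cn\left(d\ln\left(2+\frac{nP(R)}d\right)+t\right).$$

**Proof:** Condition on the number $N$ of draws in $R$. Apply (1) to $P(\cdot\mid R)$, with $\alpha$ a small constant and $\nu=C(d\ln(2+N/d)+t)/N$. The claim is trivial if this $\nu$ exceeds a constant. Finally, by Chernoff's bound, each of $N$ and $nP(R)$ is at most $1.1$ times the other plus $Ct$, except with probability $e^{-t}/2$. □

**Lemma 2** ([22, 10]). *Let $T\subseteq\mathcal H$ be finite, let $Q$ be a distribution, and put $\sigma^2=\max_{h\in T}Q(h)$. Let $z_1,\dots,z_n$ be independent draws from $Q$. Let $\xi_1,\dots,\xi_n$ be i.i.d., independent of the draws, with $\mathbf E|\xi_1|^j\le j!\,v$ for all $j\ge2$. For $t\ge1$, with probability at least $1-e^{-t}$,*

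$$\max_{h\in T}\Big|\sum_{i=1}^n\xi_i\big(\mathbf 1_h(z_i)-Q(h)\big)\Big|\le C\left(\sqrt{nv}\,\big(w_Q(T)+\sigma\sqrt t\big)+\ln|T|+t\right).$$

**Proof:** By Bernstein's inequality, the increments have mixed tails for the metric $C\sqrt{nvQ(h\triangle h')}$ and a constant multiple of the discrete metric. Apply generic chaining for such processes [10, Theorem 3.5]. The $\gamma_2$ functional of the first metric is $O(\sqrt{nv}\,w_Q(T))$ by the majorizing measure theorem. The $\gamma_1$ functional of the second is $O(\ln|T|)$. Bernstein's inequality handles one base point of $T$. □

Except in Lemma 11, we apply Lemma 2 with $\xi_i=1$ and $v=1$.

**Lemma 3.** *Suppose $\nu\le1/2$ and $\beta\le1/(2\kappa)$, and write $\Gamma=\operatorname{tie}(\nu,\beta)$.*

*(a) The spread is nonincreasing, and $\operatorname{spr}(\epsilon)\ge d$ for $\epsilon\le1/2$.*

*(b) $cd\le\Gamma\le Cd\ln(1/\nu)$.*

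*(c) If $\eta\ge\beta\max\{\nu,\operatorname{best}(Q)\}$ and $T$ is an $\eta$-tie for $Q$, then*

$$w_Q(T)^2\le\frac{\eta\,\Gamma}\beta\qquad\text{and}\qquad\ln|T|\le\frac{C\,\Gamma}{\kappa\beta}.$$

**Proof:** (a) Monotonicity follows by scaling $Q$ down. Put mass $\epsilon/d$ on both labels of each of $d$ shattered points, so that every hypothesis has error $\epsilon$. Let $\pi$ be uniform on hypotheses realizing the $2^d$ labelings. With $t=d$, the expectation in (4) is $((1+e)/2)^d\le e^{3d/4}$.

(b) Use the same measure with $\nu$ in place of $\epsilon$. A binary code of length $d$, distance $d/4$ and size at least $e^{d/8}$ gives a $\beta\nu$-tie with distances at least $\nu/2$. Sudakov's inequality gives the lower bound. For the upper bound, the members of a tie are at distance at most $4\nu$ from one another. Apply Dudley's entropy bound with Haussler's packing bound [14].

(c) Put $\theta=\beta\nu/\eta$. Then $T$ is a $\beta\nu$-tie for $\theta Q$, and $\operatorname{best}(\theta Q)\le\nu$. Hence $\theta\,w_Q(T)^2\le\nu\Gamma$. The second claim follows from Sudakov's inequality. □

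We take $\kappa$ large enough that (c) gives $\ln|T|\le\Gamma/\beta$.

For the example in the introduction, let $\epsilon\le1/n$. Put mass $\epsilon/k$ on the negative label of each point in the first $k$ groups, and let $\pi$ be uniform. With $t=k\ln n$, the expectation in (4) is at most $2^k\le e^{3t/4}$. So $\operatorname{spr}(\epsilon)\ge k\ln n$.

Our main results are as follows. Recall that $X$ is countable, $2\le d<\infty$, and learners are proper and may be randomized.

**Theorem 4.** *For $0<\epsilon\le1/100$ and $0<\delta\le1/5$,*

$$\frac c\epsilon\left(\operatorname{spr}(32\epsilon)+\ln\frac1\delta\right)\le\operatorname{pac}(\epsilon,\delta)\le\frac C\epsilon\left(\operatorname{spr}(\epsilon/32)+\ln\frac1\delta\right).$$

**Theorem 5.** *Put*

$$B(\nu,\alpha,\delta)=\frac{\operatorname{spr}(\alpha\nu)}{\alpha\nu}+\frac{\operatorname{tie}(\nu,\alpha)+\ln(1/\delta)}{\alpha^2\nu}.$$

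*For $0<\nu\le1/100$, $0<\alpha\le1/(128\kappa)$ and $0<\delta\le1/5$,*

$$c\,B(\nu,64\alpha,\delta)\le\operatorname{learn}(\nu,\alpha,\delta)\le C\,B(\nu,\alpha/256,\delta).$$

The lower bound in Theorem 4 and the classical bound of [5] give $\operatorname{spr}(\epsilon)=O(d\ln(1/\epsilon))$ for small $\epsilon$. Together with Lemma 3(b), this shows that $B$ never exceeds the order of (1).

## 3 Upper bound

We begin with the overlap of two consistent hypotheses trained independently.

**Lemma 6** (compare [1, 21]). *Let $S$ and $S'$ be independent samples of size $n$ from a measure $P$. Let $h\in\mathcal H$ be a function of $S$ that contains no example of $S$, and let $h'$ be related to $S'$ in the same way. Then $\mathbf E\exp(cnP(h\cap h'))\le2e^d$.*

**Proof:** Let $\mathcal E$ be an event determined by $S$, with probability $e^{-\ell}$, and put $u(z)=\Pr(z\in h\mid\mathcal E)$. For fixed $R$, integrating the tail bound of Lemma 1 gives

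$$\int_Ru\,dP=\mathbf E\big(P(R\cap h)\mid\mathcal E\big)\le\frac Cn\left(d\ln\left(2+\frac{nP(R)}d\right)+\ell\right).$$

Take $R=R_i=\{2^{-i-1}<u\le2^{-i}\}$ and solve for $P(R_i)$. This gives $nP(R_i)\le C2^i(d(i+1)+\ell)$. Summing over $i\ge0$,

$$\int u^{3/2}\,dP\le\frac{C(d+\ell)}n.\tag{5}$$

Fix an integer $q\ge1$ and put $\Lambda=d+2q$. For $0\le j\le q$, define

$$p_j=\Pr(z_1,\dots,z_j\in h),\qquad \ell_j=\ln\frac1{p_j},\qquad M_j=\int p_j^2\,(\Lambda+\ell_j)^{q-j}\,dP^j.$$

Points with $p_j=0$ contribute zero. We have $p_{j+1}=p_j\,u(z_{j+1})$, where $u$ is defined by the event $\{z_1,\dots,z_j\in h\}$. Since $q/\Lambda\le1/2$,

$$\left(\Lambda+\ell_j+\ln\tfrac1u\right)^{q-j-1}\le(\Lambda+\ell_j)^{q-j-1}u^{-1/2}.$$

So (5) gives $M_{j+1}\le(C/n)M_j$. As $M_0=\Lambda^q$, we obtain $\int p_q^2\,dP^q\le(C\Lambda/n)^q$.

The same bound holds for the function $p_q'$ defined by $h'$. By independence and the Cauchy–Schwarz inequality,

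$$\mathbf E\,P(h\cap h')^q=\int p_qp_q'\,dP^q\le\left(\frac{C(d+2q)}n\right)^q.$$

Now sum the exponential series, using $(d+2q)^q/q!\le e^{d+2q}$ and taking $c$ small. □

The next lemma is the heart of the upper bound.

**Lemma 7.** *Suppose $0<\epsilon\le1$, $u\ge1$ and $m\ge C(\operatorname{spr}(\epsilon)+d+u)/\epsilon$. There is a rule that turns a sample of size $m$ into a distribution $\mu$ on $\mathcal H$, with the following property. If the sample is drawn from a measure $P$ under which some hypothesis has error zero, then with probability at least $1-e^{-u}$,*

$$\mu\{h:P(h)\le4\epsilon\}\ge1/2.$$

**Proof:** For each $I\subseteq\{1,\dots,m\}$, choose by a fixed rule a hypothesis $h_I$ consistent with the examples indexed by $I$. If the sample has no consistent hypothesis, output anything. Let $\pi$ be the law of $h_I$ for a uniformly random $I$. Put $s=c_0m$, where $c_0\le1/32$ is a small constant, and put $t=s\epsilon$. By the choice of $m$, we have $t>\operatorname{spr}(\epsilon)$.

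Enumerate $Z$, and let $Z'$ be the shortest initial segment that contains the sample (this device appears in [4]). Let $\mathcal Q$ be the set of measures $Q$ supported on $Z'$ for which

$$\mathbf E_{h,h'\sim\pi}\exp\big(sQ(h\cap h')\big)\le e^{3t/4}.$$

This set is nonempty, compact and convex. By the definition of the spread, every $Q\in\mathcal Q$ has $\operatorname{best}(Q)<\epsilon$. Since $\mathcal H$ has finitely many traces on $Z'$, the minimax theorem gives a distribution $\mu$ with

$$\mathbf E_{h\sim\mu}Q(h)\le\epsilon\qquad\text{for every }Q\in\mathcal Q.$$

This is the output of the rule.

We show that the restriction of $P$ to $Z'$ is likely to belong to $\mathcal Q$. Suppose $I\setminus J$ and $J\setminus I$ both have at least $m/8$ elements. Choose $\lceil m/8\rceil$ indices in each, and condition on the examples at all other indices. Lemma 6 then gives $\mathbf E\exp(sP(h_I\cap h_J))\le2e^d$.

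The remaining pairs $(I,J)$ have probability at most $2e^{-m/32}$, and for them the exponential is at most $e^s$. Therefore, averaging over the sample as well,

$$\mathbf E\,\mathbf E_{h,h'\sim\pi}\exp\big(sP(h\cap h')\big)\le4e^d.$$

By Markov's inequality, the restriction of $P$ lies in $\mathcal Q$ except with probability $4e^{d-3t/4}$. Also, $P(Z\setminus Z')\le\epsilon$ except with probability $e^{-\epsilon m}$. These two probabilities sum to at most $e^{-u}$. Outside these events, $\mathbf E_{h\sim\mu}P(h)\le2\epsilon$, and Markov's inequality completes the proof. □

To prove the upper bound of Theorem 4, apply Lemma 7 with $\epsilon/32$ in place of $\epsilon$ and with $u=\ln(3/\delta)$. Draw $\lceil\log_2(3/\delta)\rceil$ hypotheses from $\mu$. Except with probability $2\delta/3$, one of them has error at most $\epsilon/8$. By Chernoff's bound, $O(\epsilon^{-1}\ln(1/\delta))$ further examples suffice to select one with error at most $\epsilon$, except with probability $\delta/3$. The term $d$ is absorbed by Lemma 3(a).

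We turn to Theorem 5. Put $\beta=\alpha/256$ and $\Gamma=\operatorname{tie}(\nu,\beta)$. Let $P$ be the unknown distribution, put $\tau=\operatorname{best}(P)$, and fix $h^*$ with excess at most $\beta\nu$. In the next two lemmas we assume

$$\beta(\nu+\tau)\le\eta\le1,\qquad A\ge\operatorname{spr}(\beta\nu)+\frac{\Gamma+1}\beta.\tag{6}$$

By Lemma 3, this gives $\operatorname{spr}(\eta)\le A$ and $d/\beta\le CA$. The procedures are given $\beta$, $\eta$ and $A$, but not $\tau$.

**Lemma 8.** *There is a procedure that takes a list $G\subseteq\mathcal H$ with $\ln|G|\le A$, draws $O(A/\eta)$ examples, and returns a list $G'\subseteq\mathcal H$ with $\ln|G'|=O(A)$. If some $g\in G$ has $P(g\triangle h^*)\le300\kappa\eta$, then, except with probability $Ce^{-A}$, some $g'\in G'$ has excess at most $9\eta$ and satisfies $P(g'\triangle h^*)\le17\eta$.*

**Proof:** Draw a sample $S$ of size $n=\lceil CA/\eta\rceil$. A *trial* makes three uniformly random choices:

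- a hypothesis $f\in G$;
- a trace $F$ of $\mathcal H$ on $S\cap f$;
- a set $I\subseteq\{1,\dots,n\}$.

It replaces by blanks the examples that lie in $F$ and those whose indices are outside $I$. It then applies Lemma 7 with $\epsilon=\eta$ and $u=A$, and draws one hypothesis from $\mu$. Call the trial successful if this hypothesis $g'$ has $P(g'\setminus h^*)\le8\eta$.

Let $S_I^*$ be obtained from $S$ by blanking the examples in $h^*$ and those with indices outside $I$. It is a sample from the measure $\frac12P|_{Z\setminus h^*}$, under which $h^*$ has error zero. Lemma 7, Markov's inequality and Chernoff's bound show that the following hold, except with probability $Ce^{-A}$ over $S$.

1. For a random $I$, the input $S_I^*$ leads to success with probability at least $1/4$.
2. At most $CA$ entries of $S$ lie in $h^*\setminus g$.
3. At most $CA/\beta$ entries of $S$ lie in $g$. Here we use $P(g)\le C\eta/\beta$.

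Fix such an $S$. By Sauer's lemma, the logarithm of the number of traces on $S\cap g$ is at most

$$d+d\ln\left(1+\frac{CA}{\beta d}\right)\le d+d\ln\frac1\beta+CA=O(A).$$

So, with probability $e^{-O(A)}$, a trial chooses $f=g$, chooses the trace of $h^*$ as $F$, and omits from $I$ every entry in $h^*\setminus g$. Its input is then exactly $S_I^*$. This event does not affect the law of $S_I^*$, because it constrains $I$ only at entries in $h^*$.

A trial therefore succeeds with probability $e^{-O(A)}$. Let $G'$ collect the outputs of $e^{O(A)}$ independent trials, enough that one succeeds except with probability $e^{-A}$.

A successful $g'$ has $P(g')\le P(h^*)+8\eta\le\tau+9\eta$. It also has

$$P(h^*\setminus g')=P(g'\setminus h^*)+P(h^*)-P(g')\le9\eta.$$

These give the two claims. □

**Lemma 9.** *There is a procedure that takes a list $G'$ as in Lemma 8, draws $O(A/\eta)$ examples, and returns $\hat h\in G'$, a number $\hat\tau\ge0$, and a list $G\subseteq G'$. If $G'$ contains a hypothesis $g'$ as in Lemma 8, then, except with probability $Ce^{-\beta A}$:*

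- *$\hat h$ has excess at most $32\eta$, and $|\hat\tau-\tau|\le12\eta$;*
- *$\ln|G|\le\Gamma/\beta$;*
- *some $g\in G$ has $P(g\triangle h^*)\le150\kappa\eta$.*

**Proof:** Let $\hat P$ be the empirical measure of $n=\lceil LA/\eta\rceil$ fresh examples, where $L$ is a large constant. We first show that, with the stated probability,

$$|\hat P(h)-P(h)|\le\tfrac14\max\{\eta,\,P(h)-\tau\}\qquad\text{for all }h\in G'.\tag{7}$$

For $i\ge0$, put $\eta_i=2^i\eta$. Among the members of $G'$ with excess at most $\eta_i$, choose a maximal $\eta_i$-tie $T_i$. By Lemma 3(c) and (6),

$$w_P(T_i)^2\le\eta_iA,\qquad\ln|T_i|\le A,\qquad\max_{h\in T_i}P(h)\le2\eta_i/\beta.$$

Lemma 2, with $t=2^i\beta A$, bounds the deviations on $T_i$ by $C\eta_i/\sqrt L$.

Each member of $G'$ with excess at most $\eta_i$ is within distance $\kappa\eta_i$ of a member of $T_i$. Apply Bernstein's inequality to these differences, with a union bound over $G'$. Their deviations are also at most $C\eta_i/\sqrt L$, except with probability $e^{-t}$. For large $L$, the total is at most $\eta_i/8$. Summing the failure probabilities over $i$, and using the least admissible $i$ for each $h$, proves (7).

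Similarly, Chernoff's bound shows that for all $h,h'\in G'$, each of $P(h\triangle h')$ and $\hat P(h\triangle h')$ is at most twice the other plus $\eta$.

Let $\hat h$ minimize $\hat P$ on $G'$, and put $\hat\tau=\hat P(\hat h)$. By (7),

$$\tau-\eta/4\le\hat\tau\le\hat P(g')\le\tau+11.25\,\eta.$$

Keep the members of $G'$ whose empirical error is at most $\hat\tau+12\eta$. Then $g'$ is kept, and by (7) every kept hypothesis has excess at most $32\eta$.

Let $G$ be a maximal subset of the kept hypotheses whose empirical distances are at least $65\kappa\eta$. Its true distances are at least $32\kappa\eta$, so it is a $32\eta$-tie for $P$. Lemma 3(c) gives $\ln|G|\le\Gamma/\beta$. By maximality, some $g\in G$ has $P(g\triangle g')\le132\kappa\eta$. Hence $P(g\triangle h^*)\le150\kappa\eta$. □

**Proof of the upper bound of Theorem 5.** Put

$$A_0=C_0\left(\operatorname{spr}(\beta\nu)+\frac{\Gamma+\ln(1/\delta)}\beta\right)$$

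for a large constant $C_0$. Start with $\eta=1$ and with $G$ consisting of any one hypothesis. In each round, apply Lemmas 8 and 9 with $A=A_0\sqrt{\eta/(\beta\nu)}$. If $\eta\le4\beta(\nu+\hat\tau)$, stop and output $\hat h$. Otherwise, halve $\eta$ and continue with the new list $G$.

Every round has $\eta\ge\beta\nu$. The sample sizes form a geometric series with sum $O(A_0/(\beta\nu))=O(B(\nu,\beta,\delta))$.

The first round satisfies (6) and the assumptions of Lemma 8. Suppose a round satisfies them and does not fail. We use $|\hat\tau-\tau|\le12\eta$ and $\beta\le1/96$.

- If the algorithm continues, then $\eta/2\ge\beta(\nu+\tau)$. By Lemma 9, the next round again satisfies (6) and the assumptions of Lemma 8.
- If it stops, then $\eta\le8\beta(\nu+\tau)$. The excess of $\hat h$ is then at most $256\beta(\nu+\tau)$, so $d_\nu(P(\hat h),\tau)\le\alpha$.

The total failure probability is at most $C\sum_{j\ge0}\exp(-2^{j/2}\beta A_0)\le\delta$. □

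## 4 Lower bound

We treat the spread, the tie complexity and the confidence in turn.

**Theorem 10.** *If $\operatorname{spr}(\epsilon)>64$, then $\operatorname{pac}(\epsilon/32,1/5)\ge\operatorname{spr}(\epsilon)/(350\epsilon)$.*

**Proof:** Take $Q$, $\pi$ and $t\ge64$ satisfying (4), and put $s=t/\epsilon$. Fix a point $x_0$. One of its two labels gives an example $z_0$ that at least half of $\pi$ classifies correctly. Condition $\pi$ on this event. Afterwards,

$$\mathbf E_{h,h'\sim\pi}\,e^{sQ(h\cap h')}\le4e^{3t/4}.\tag{8}$$

Let $P_h$ be the distribution proportional to the sum of $Q|_{Z\setminus h}$ and a unit mass at $z_0$. Then $P_h(h)=0$, and $Q(g\setminus h)\le2P_h(g)$ for every $g$.

Suppose a learner succeeds with $m\ge1$ examples, where $n=25m\le s/14$. Draw $h$ from $\pi$, and let $W$ be a Poisson process with intensity $nQ|_{Z\setminus h}$. Add an independent Poisson number of copies of $z_0$, with mean $n$. With probability at least $0.95$, there are now at least $m$ points. In that case, $m$ of them chosen at random are independent draws from $P_h$.

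Running the learner on these points gives a hypothesis $g$ that depends only on $W$ and on independent randomness. It satisfies

$$\Pr\big(Q(g\setminus h)\le\epsilon/16\big)\ge3/4.$$

Let $h'$ be an independent draw from the conditional law of $h$ given $W$. By Jensen's inequality, with probability at least $9/16$, both $Q(g\setminus h)$ and $Q(g\setminus h')$ are at most $\epsilon/16$. The learner is proper, so $Q(g)\ge\epsilon$. Writing $U=Q(h\cap h')$, we conclude that

$$\Pr(U\ge7\epsilon/8)\ge9/16.\tag{9}$$

We now bound this probability from above. Relative to a Poisson process with intensity $nQ$, the density of $W$ given $h$ is

$$L_h=e^{nQ(h)}\,\mathbf 1[W\cap h=\emptyset].$$

Put $\bar L=\mathbf E_{h\sim\pi}L_h$. The triple $(h,h',W)$ has density $L_hL_{h'}/\bar L$ relative to the product of $\pi$, $\pi$ and the reference process. The event $\bar L\le1/4$ has probability at most $1/4$. Under the reference process, $L_hL_{h'}$ has expectation $e^{nU}$. Hence, by (8),

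$$\begin{aligned}
\Pr(U\ge7\epsilon/8)&\le\frac14+4\,\mathbf E_{h,h'\sim\pi}\left(e^{nU}\,\mathbf 1[U\ge7\epsilon/8]\right)\\
&\le\frac14+16\,e^{3t/4-7(s-n)\epsilon/8}\\
&\le\frac14+16\,e^{-t/16}<\frac9{16}.
\end{aligned}$$

This contradicts (9), so $m>t/(350\epsilon)$. □

For the tie complexity, we need sample averages to fall *below* their expectations. The usual two-sided lower bounds do not give this, so we prove it directly.

**Lemma 11.** *Let $Q$ be a distribution and let $T\subseteq\mathcal H$ be finite, with $|T|\ge2$ and $w=w_Q(T)$. Suppose that $Q(h)\le\min\{1/2,w^2\}$ for all $h\in T$, and that distinct members satisfy $Q(h\triangle h')\ge24\ln|T|/n$. If $\hat Q$ is the empirical measure of $n$ draws, then*

$$\mathbf E\max_{h\in T}\big(Q(h)-\hat Q(h)\big)\ge\frac{cw}{\sqrt n}-\frac{C\ln|T|}n.$$

**Proof:** Put $Y_{i,h}=Q(h)-\mathbf 1_h(z_i)$ and $M=\mathbf E\max_h\sum_iY_{i,h}$. Let $\gamma_1,\dots,\gamma_n$ be independent standard normal variables, independent of the draws. For a small constant $\theta>0$, put

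$$M'=\mathbf E\max_h\sum_i(1+\theta\gamma_i)Y_{i,h}.$$

By Chernoff's bound, with probability at least $3/4$, every pair in $T$ has $\hat Q(h\triangle h')\ge Q(h\triangle h')/2$. Each draw in $h\triangle h'$ gives $|Y_{i,h}-Y_{i,h'}|\ge1/2$. So, on this event,

$$\sum_i(Y_{i,h}-Y_{i,h'})^2\ge\frac n8\,Q(h\triangle h').$$

Let $(G_h)$ be an independent copy of the Gaussian process defining $w$, and let $f$ maximize it. Condition on the draws. On the event above, the Sudakov–Fernique inequality shows that the conditional expectation in $M'$ is at least

$$\mathbf E_G\max_h\Big(\sum_iY_{i,h}+\theta\sqrt{n/8}\,G_h\Big)\ge\mathbf E_G\sum_iY_{i,f}+\theta\sqrt{n/8}\,w.$$

Off the event, it is at least $\mathbf E_G\sum_iY_{i,f}$, by Jensen's inequality. Since $f$ is independent of the draws, $\mathbf E\sum_iY_{i,f}=0$. Therefore $M'\ge\theta\sqrt n\,w/4$.

Next, put $\xi_i=\theta\gamma_i\mathbf 1[|\theta\gamma_i|>1]$. The multipliers $1+\theta\gamma_i-\xi_i$ lie in $[0,2]$. By convexity, and because the $Y_{i,h}$ are centered and independent across $i$, these multipliers contribute at most $2M$ to $M'$.

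By the Cauchy–Schwarz inequality, $\mathbf E|\xi_i|^j\le j!\,v$ with $v=2e^{-1/(4\theta^2)}$. Integrating Lemma 2 gives

$$M'\le2M+C\left(\sqrt{nv}\,w+\ln|T|\right).$$

Choose $\theta$ so small that $C\sqrt v\le\theta/8$, and compare the two bounds on $M'$. □

**Theorem 12.** *If $\kappa$ is a sufficiently large universal constant, then there are universal constants $c',C'>0$ with the following property. Suppose $\nu\le1/100$, $\beta\le1/(2\kappa)$ and $\Gamma=\operatorname{tie}(\nu,\beta)\ge C'$. Then*

$$\operatorname{learn}(\nu,\beta/8,1/5)\ge\frac{c'\,\Gamma}{\beta^2\nu}.$$

**Proof:** We choose constants in the following order: $\rho$ small, then $\kappa$ large, then $a$ small, then $C'$ large. Put $\eta=\beta\nu$.

Take a measure $Q$ with $\operatorname{best}(Q)\le\nu$, and an $\eta$-tie for it whose squared width is at least $\nu\Gamma/2$. Split the tie in two according to the label given to a fixed point $x_0$. By Gaussian concentration, the width of the whole exceeds the larger of the two widths by at most $C\sqrt\nu$. So one part $T$ has $w_Q(T)^2\ge\nu\Gamma/4$.

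Put the missing mass of $Q$ on the example at $x_0$ that all of $T$ classifies correctly. This changes neither the errors nor the width of $T$, and it does not decrease $\operatorname{best}(Q)$. So $Q$ is now a distribution, $T$ is still an $\eta$-tie, and its members have error at most $2\nu$. Put $\tau=\operatorname{best}(Q)\le2\nu$.

Let $n=\lfloor\rho\Gamma/(\beta^2\nu)\rfloor$. Draw $z_1,\dots,z_n$ from $Q$, and **give the learner their empirical measure $P$ as its unknown distribution.** By the choice of $n$ and Lemma 3(c),

$$\frac\Gamma n\le\frac{2\beta\eta}\rho,\qquad\frac{w_Q(T)}{\sqrt n}\ge\frac\eta{2\sqrt\rho},\qquad\frac{\ln|T|}n\le\frac{C\eta}{\kappa\rho}.\tag{10}$$

*Some hypothesis is much better under $P$.* For small $\rho$ and large $\kappa$, Lemma 11 applies and gives

$$\mathbf E\max_{h\in T}(Q(h)-P(h))\ge8\eta.$$

By the variance bound and Chebyshev's inequality, this maximum is at least $4\eta$, except with probability $C/(\rho\Gamma)\le1/10$. In that case,

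$$\operatorname{best}(P)\le\tau-3\eta.\tag{11}$$

*The learner cannot find one.* Suppose the learner uses at most $k=\lfloor an\rfloor$ examples, and outputs $g$. Condition on the indices it samples. By symmetry, we may assume that $g$ is independent of $z_{k+1},\dots,z_n$. Let $\hat Q$ be the empirical measure of $z_1,\dots,z_k$. For $f\in\mathcal H$, put $x(f)=\max\{2\eta,\,Q(f)-\tau\}$.

We claim that, with probability at least $9/10$,

$$\frac kn\big(Q(f)-\hat Q(f)\big)\le\frac{x(f)}4\qquad\text{for all }f\in\mathcal H.\tag{12}$$

For $i\ge1$, put $\eta_i=2^i\eta$ and let $T_i$ be a maximal $\eta_i$-tie for $Q$. Lemma 3(c) applies, so $T_i$ is finite,

$$w_Q(T_i)^2\le\frac{\eta_i\Gamma}\beta,\qquad\ln|T_i|\le\frac{C\Gamma}{\kappa\beta},$$

and its members have error at most $2\eta_i/\beta$.

If $f$ has excess at most $\eta_i$, choose $h\in T_i$ with $Q(f\triangle h)\le\kappa\eta_i$. Then

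$$Q(f)-\hat Q(f)\le\big(Q(h)-\hat Q(h)\big)+Q(f\setminus h)+\hat Q(h\setminus f).$$

Bound the first term by Lemma 2 with $t=i+5$. Bound the last by Lemma 1 with $R=h$ and $t=i+5+\ln|T_i|$, simultaneously for all $h\in T_i$. The failure probabilities, summed over $i$, total less than $1/10$.

Using $\ln(2+y)\le1+\sqrt y$, we obtain

$$\frac kn\big(Q(f)-\hat Q(f)\big)\le C\sqrt{\frac{a\,\eta_i(\Gamma+d+i)}{\beta n}}+\frac{C(\ln|T_i|+d+i)}n+2a\kappa\eta_i.$$

By (10), the bound $d\le C\Gamma$ of Lemma 3(b), and $\beta\le1/\kappa$, the right side is at most

$$C\left(\sqrt{\frac a\rho}+\frac1{\kappa\rho}+a\kappa\right)\eta_i\le\frac{\eta_i}8.$$

The last step uses the order in which the constants were chosen. The least admissible $i$ has $\eta_i\le2x(f)$, which proves (12).

The other $n-k$ draws are independent of $g$. By Chebyshev's inequality, the empirical error of $g$ on them is at least $Q(g)-x(g)/4$, except with probability $C\nu/(n\eta^2)\le1/10$. Together with (12), this gives

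$$P(g)\ge Q(g)-x(g)/2\ge\tau-\eta.$$

With probability at least $7/10$, both this inequality and (11) hold. Then $g$ has excess at least $2\eta$ under $P$, while $\operatorname{best}(P)\le2\nu$. Hence

$$d_\nu\big(P(g),\operatorname{best}(P)\big)\ge\frac{2\eta}{5\nu+2\eta}>\frac\beta8.$$

So there is a fixed $P$ on which the learner fails with probability more than $1/5$. □

It remains to add the standard confidence terms. Let $x_0$ and $x_1$ be shattered.

For the PAC model, put mass $2\epsilon$ on $x_1$ with an unknown label, and the rest on $(x_0,0)$. A learner that does not see $x_1$ fails with probability at least $1/2$ for one of the two labels. So $(1-2\epsilon)^m\le2\delta$, which gives $m\ge c\ln(1/\delta)/\epsilon$. This bound also covers the case $\operatorname{spr}(32\epsilon)\le64$. With Theorem 10, it proves the lower bound of Theorem 4.

For Haussler's model, put masses $\nu(1+4\alpha)$ and $\nu(1-4\alpha)$ on the two labels of $x_1$, in either order, and the rest on $(x_0,0)$. A successful learner must identify the order. The two distributions have Kullback–Leibler divergence $O(\alpha^2\nu)$, so the Bretagnolle–Huber inequality gives

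$$\operatorname{learn}(\nu,\alpha,\delta)\ge\frac{c\ln(1/\delta)}{\alpha^2\nu}.$$

Combine this with Theorem 12 for $\beta=64\alpha$. The displayed bound covers the case $\Gamma<C'$, so we obtain the second term of $B(\nu,64\alpha,\delta)$.

Finally, when $\operatorname{best}(P)=0$, accuracy $\alpha$ in $d_\nu$ implies error at most $2\alpha\nu$. Thus $\operatorname{learn}(\nu,\alpha,\delta)\ge\operatorname{pac}(2\alpha\nu,\delta)$, and Theorem 4 supplies the first term. This completes the proof of Theorem 5. □

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *Conference on Learning Theory*, 2024.

[2] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[4] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.

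[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*, 2020.

[8] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *Conference on Learning Theory*, 2014.

[9] M. Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, 115, 2015.

[10] S. Dirksen. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20, 2015.

[11] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

[12] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. *Symposium on Foundations of Computer Science*, 2024.

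[13] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

[15] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *Conference on Learning Theory*, 2022.

[16] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2006.

[17] K. G. Larsen. Bagging is an optimal PAC learner. *Conference on Learning Theory*, 2023.

[18] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

[19] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

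[20] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[21] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. Preprint, 2026.

[22] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer, 2021.

[23] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

[24] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.
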